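\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\DeltaK}{\Delta_K}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Square-Root Law Links Adversarial and I.I.D.\ Regret\\for Every Proper Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much harder is it to forecast adversarial outcomes than independent ones?  For a proper loss on $K$ outcomes, let $V_T$ be the minimax regret over $T$ rounds, and let $L_n$ be the optimal regret over $n$ i.i.d.\ rounds, which is a Jensen gap of the Bayes risk.  A recent analysis of Dirichlet Follow-the-Leader gives $L_T\leq V_T\leq O(K\log T)L_T$ for $T\geq K$.  We find the best comparison between the two, up to subpolynomial factors.  Every bounded proper loss satisfies
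\[
 V_T\leq C\,m\,L_{\lceil T/m\rceil}\log^4(KT),
 \qquad m=\min\{K,\sqrt T\},
\]
with a universal constant $C$.  For every prescribed concave upper bound on $L_n$, we construct a loss that matches this up to a factor $m^{o(1)}$ and the logarithms.  Thus i.i.d.\ regret $n^\gamma$ guarantees adversarial regret about $\min\{K^{1-\gamma}T^\gamma,T^{(1+\gamma)/2}\}$, and nothing smaller.  In particular, the dependence on $K$ can be made polylogarithmic at the price of squaring the horizon, and this price is necessary.  The upper bound rests on a structure theorem: every loss has a set of $\exp(\widetilde O(n))$ actions that contains an $\widetilde O(L_n/n)$-optimal action for each outcome distribution.
\end{abstract}

\section{Introduction}

Every decision problem with finitely many outcomes can be written as a proper loss.  U-calibration \citep{kleinberg2023ucal} seeks forecasts that serve all these losses at once, and its benchmarks have become steadily finer.  \citet{luo2024optimal} found the optimal rate for the class of bounded losses.  \citet{frongillo2026simultaneous} and \citet{dewasurendra2026dirichlet} added adaptation to smooth losses, the latter by drawing each forecast from a Dirichlet distribution on the observed counts.  The finest benchmark is the minimax regret $V_T$ of an individual loss.  It raises a basic question: what is that regret?

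The natural candidate is the regret against i.i.d.\ outcomes \citep{abernethy2009stochastic}.  If $f$ is the Bayes risk and $\hat p_n$ is the empirical distribution of $n$ draws from $p$, it equals
\begin{equation}
 L_n=n\sup_{p\in\DeltaK}\{f(p)-\E f(\hat p_n)\}.        \label{eq:L}
\end{equation}
This formula involves no game and no order of play.  Starting from the count-deletion identity of \citet{dewasurendra2026dirichlet}, \citet{frongillo2026every} proved the first general comparison,
\begin{equation}
 L_T\leq V_T\leq O(K\log T)\,L_T\qquad(T\geq K).          \label{eq:prior}
\end{equation}
They also showed that their algorithm can lose a factor $K$ against the minimax regret.  That example concerns one algorithm.  It leaves open whether the factor reflects a real difference between adversarial and independent data, and whether $L$ says anything about $V$ when the alphabet is larger than the horizon.

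We settle both points.  The right comparison uses i.i.d.\ data at a \emph{shorter} horizon.  Up to logarithmic factors,
\begin{equation}
 \frac{V_T}{T}\lesssim\frac{L_n}{n}
 \qquad\text{as soon as}\qquad T\gtrsim n\min\{K,n\}.     \label{eq:law}
\end{equation}
So $T$ adversarial rounds are worth at least $\sqrt T$ independent rounds, and for some losses they are worth no more.  An i.i.d.\ regret of $\sqrt n$ permits adversarial regret about $T^{3/4}$.  A constant i.i.d.\ regret permits about $\min\{K,\sqrt T\}$.

The main difficulty in \eqref{eq:law} is that a small Jensen gap is a statement about values.  It says that $n$ samples estimate the optimal risk.  It does not say that they identify a good action, since an action that fits the sample may be very costly on unseen outcomes.  We show that a good action nevertheless has a description of $\widetilde O(n)$ bits.  The proof maintains an upper envelope for the loss vector of a good action on all $K$ outcomes, and halves its expected slack with each new batch of samples.

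Our contributions are:
\begin{itemize}
\item We prove \eqref{eq:law} for every bounded proper loss, with constants that do not depend on its range.  The bound is never worse than \eqref{eq:prior} by more than logarithmic factors, and it remains informative when $K\gg T$.
\item We show that \eqref{eq:law} is tight up to subpolynomial factors, for all $K$ and $T$ and every growth rate of the i.i.d.\ regret.
\item We prove that the single number $L_n$ controls the effective range of a loss, its approximate mixability, and the number of actions needed to approximate it.
\end{itemize}

These results concern the benchmark $V_T$, so our forecaster is allowed to know the loss.  The forecaster behind \eqref{eq:prior} is not.  Our lower bound applies to both kinds.

\section{Setting and algorithm}\label{sec:setting}

Fix $K\geq2$.  In round $t$ the forecaster draws $P_t\in\DeltaK$ and then sees $y_t\in[K]$.  Throughout, $\ell:\DeltaK\times[K]\to\R$ is bounded and proper, so that $f(p)=\sum_yp_y\ell(p,y)=\min_q\sum_yp_y\ell(q,y)$.  Let $q_T$ be the empirical distribution of the outcomes, and define
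\[
 \Reg(T)=\E\sum_{t=1}^T\ell(P_t,y_t)-Tf(q_T),
 \qquad V_T=\inf_{\text{forecasters}}\ \max_{y_1,\ldots,y_T}\Reg(T).
\]
Against i.i.d.\ outcomes from $p$, the best strategy is to forecast $p$.  Hence $V_T\geq L_T$.  The letter $C$ denotes a universal constant that may change between occurrences.

An \emph{action} is an element of the closed convex hull $\cA\subset\R^K$ of the vectors $\ell(p,\cdot)$.  For $x\in\R_+^K$, write $|x|=\sum_yx_y$ and
\[
 \Phi(x)=\min_{a\in\cA}\ip ax,\qquad g(a,x)=\ip ax-\Phi(x).
\]
The function $\Phi$ is concave and positively homogeneous, and it agrees with $f$ on $\DeltaK$.  Conversely, any compact set of loss vectors defines a proper loss by assigning a minimizer to each $p$.  Adding a function of $y$ to the loss changes neither $V_T$ nor $L_n$.  For the upper bound we therefore normalize $\Phi(e_y)=0$ for every basis vector $e_y$.  Then all actions are nonnegative and $\max f=L_1$.  Inside inner products, operations on vectors are coordinatewise.

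Fix an integer $n\geq1$ and put
\[
 J=18L_n,\qquad B=100J\log(2n),\qquad\eps=B/n.
\]
If $L_n=0$, Lemma~\ref{lem:scales} below gives $f=0$, and the uniform forecast has zero regret.  So assume $L_n>0$.  The forecaster is the aggregating algorithm of \citet{vovk1990aggregating}, run with a small slack on a suitable finite set of actions.

\begin{algorithm}[h]
\caption{Aggregation at scale $n$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Let $\cE$ be the set of actions from Theorem~\ref{thm:cover}, and let $\lambda=6B$.
\FOR{$t=1,2,\ldots$}
 \STATE Set $\pi_t(a)\propto\exp(-\sum_{s<t}a_{y_s}/\lambda)$ for $a\in\cE$.
 \STATE Draw $P_t$ from a law with $\E\ell(P_t,y)\leq-\lambda\log\E_{a\sim\pi_t}e^{-a_y/\lambda}+4\eps$ for all $y$.
 \STATE Observe $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Square-root law]\label{thm:upper}
Algorithm~\ref{alg:main} is well defined, and for every $T$ it satisfies
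\[
 \Reg(T)\leq C\,L_n\log(2n)\left(\frac Tn+\min\{K\log n,\ n\log^3(Kn)\}\right).
\]
Consequently, with $m=\min\{K,\sqrt T\}$,
\[
 V_T\leq C\,m\,L_{\lceil T/m\rceil}\log^4(KT).
\]
\end{theorem}

Call $\psi:\mathbb N\to(0,\infty)$ a \emph{profile} if $\psi(k)$ is nondecreasing and $\psi(k)/k$ is nonincreasing.  By Lemma~\ref{lem:scales}, every nonzero sequence $L_k$ is within a factor $14$ of the profile $\max_{j\leq k}L_j$.

\begin{theorem}[Tightness for every profile]\label{thm:lower}
Let $K\geq2$, $T\geq1$, and $m=\min\{K,\sqrt T\}$.  For every profile $\psi$ there is a bounded proper loss on $K$ outcomes with $L_k\leq\psi(k)$ for all $k\leq T$ and
\[
 V_T\geq m\,\psi(\lceil T/m\rceil)\exp\Bigl(-C\sqrt{\log(3m)\log\log(3m)}\Bigr).
\]
\end{theorem}

Take $\psi(k)=k^\gamma$ with $\gamma\in[0,1]$.  Among losses with $L_k\leq k^\gamma$ for $k\leq T$, the largest minimax regret is
\[
 \min\{K^{1-\gamma}T^\gamma,\ T^{(1+\gamma)/2}\},
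\]
up to $C\log^4(KT)$ above and $m^{o(1)}$ below.  For the same class, \eqref{eq:prior} gives $KT^\gamma\log T$.  The case $\gamma=0$, together with Lemma~\ref{lem:scales}, shows that the largest possible ratio $V_T/L_T$ is $\min\{K,\sqrt T\}$ up to the same factors.

\section{Curvature and range for every proper loss}\label{sec:curvature}

We begin with a comparison between sample sizes, proved in Appendix~\ref{app:scales}.

\begin{lemma}[Scales]\label{lem:scales}
For each $p$, the gap $f(p)-\E f(\hat p_k)$ is nonincreasing in $k$.  Moreover, $L_k\leq14L_n$ for $k\leq n$.
\end{lemma}

Write $N\sim\Poi(x)$ for a vector of independent Poisson counts with mean $x$.  Lemma~\ref{lem:scales} gives $L_k\leq(14+k/n)L_n$ for all $k$.  Conditioning on $|N|$ therefore gives $\E\Phi(N)\geq\Phi(x)-J$ when $|x|\leq4n$.  By concavity, replacing an independent part of the sample by its mean can only increase the left side.  Thus
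\begin{equation}
 \E\Phi(N+x')\geq\Phi(x+x')-J
 \qquad\text{if }N\sim\Poi(x),\ x'\geq0,\ |x|+|x'|\leq4n.   \label{eq:jensen}
\end{equation}
We also use the classical Poisson form of count deletion,
\begin{equation}
 \E[N_yF(N)]=x_y\E F(N+e_y).                               \label{eq:mecke}
\end{equation}

If two actions are nearly optimal and far apart, a random sample will favor one of them by a large amount.  The next lemma quantifies this.

\begin{lemma}[Two actions]\label{lem:two}
Let $|x|\leq4n$, $0\leq v\leq x$, and $\sum_{y:x_y>0}v_y^2/x_y\leq1$.  Then all $a,a'\in\cA$ satisfy
\[
 \sum_y|a_y-a'_y|v_y\leq6J+3g(a,x)+3g(a',x).
\]
\end{lemma}

\begin{proof}
Put $w=a-a'$ and let $N\sim\Poi(x)$.  Since $2\Phi(N)\leq\ip{a+a'}N-|\ip wN|$, equation~\eqref{eq:jensen} gives
\[
 \E|\ip wN|\leq2J+g(a,x)+g(a',x).
\]
Let $N'$ be an independent copy of $N$, and let $M=N+N'$.  Given $M$, the variable $\ip w{N-N'}$ is a Rademacher sum.  Khintchine's inequality gives $2\E|\ip wN|\geq3^{-1/2}\E(\sum_yw_y^2M_y)^{1/2}$.  Set $\rho_y=v_y/x_y\leq1$, reading $0/0$ as $0$ throughout.  By Cauchy--Schwarz, \eqref{eq:mecke}, and Jensen's inequality,
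\[
 \E\Bigl(\sum_yw_y^2M_y\Bigr)^{1/2}
 \geq\E\frac{\sum_y|w_y|\rho_yM_y}{(\sum_i\rho_i^2M_i)^{1/2}}
 =\sum_{y:v_y>0}2|w_y|v_y\,\E\Bigl(\rho_y^2+\sum_i\rho_i^2M_i\Bigr)^{-1/2}
 \geq\frac2{\sqrt3}\sum_y|w_y|v_y.
\]
Hence $\sum_y|w_y|v_y\leq3\E|\ip wN|$.
\end{proof}

\begin{lemma}[Effective range]\label{lem:range}
For each $q\in\DeltaK$ there is an action $a^q\in[0,B]^K$ with $g(a^q,q)\leq\eps$.
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
 \min_{a\in\cA}\bigl\{ng(a,q)+\max_ya_y\bigr\}=\max_{z\in\DeltaK}\{\Phi(nq+z)-\Phi(nq)\}.
\]
It suffices to bound the right side by $B$.  Fix $z$ and let $\varphi(t)=\Phi(nq+tz)$.  Let $a(t)$ be optimal at $nq+tz$.  Then $s_t=\ip{a(t)}z$ is a supergradient of the concave function $\varphi$ at $t$.

For $1\leq t\leq n$, put $t'=t+\sqrt t/6$.  Concavity gives $g(a(t'),nq+tz)\leq(t'-t)(s_t-s_{t'})$.  Lemma~\ref{lem:two} with $x=nq+tz$ and $v=\sqrt t\,z$ yields
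\[
 \sqrt t(s_t-s_{t'})\leq6J+\tfrac12\sqrt t(s_t-s_{t'}).
\]
Therefore $s_t-s_{t'}\leq12J/\sqrt t\leq84J\log(t'/t)$.  Iterate from $t=1$ until reaching $t^*\in(n,2n]$.  There $s_{t^*}\leq\varphi(t^*)/t^*\leq2L_1\leq2J$, so $s_1\leq84J\log(2n)+2J$.

Finally, let $d=\varphi(1)-s_1-\varphi(0)$ and $P\sim\Poi(1)$.  The function $\varphi$ lies below its tangent at $1$, with deficit $d$ at $0$.  Hence $\E\varphi(P)\leq\varphi(1)-d/e$.  For $N\sim\Poi(z)$, concavity and \eqref{eq:jensen} give $\E\varphi(P)\geq\E\Phi(nq+N)\geq\varphi(1)-J$.  So $d\leq eJ$, and $\varphi(1)-\varphi(0)\leq84J\log(2n)+5J\leq B$.
\end{proof}

\section{Few actions suffice}\label{sec:cover}

\begin{theorem}[Covering by actions]\label{thm:cover}
There is a set $\cE\subset\cA\cap[0,B]^K$ with
\[
 \log|\cE|\leq\min\{K\log n,\ Cn\log^3(Kn)\}
 \qquad\text{and}\qquad
 \max_{p\in\DeltaK}\min_{a\in\cE}g(a,p)\leq235\eps.
\]
\end{theorem}

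The bound $K\log n$ is immediate.  Divide $[0,B]^K$ into $n^K$ cubes of side $\eps$, keep one action from each cube that meets $\cA$, and apply Lemma~\ref{lem:range}.  The rest of this section proves the second bound.

We first treat a random distribution $q\in\DeltaK$ with a finitely supported law.  We build a short random string $W$, the \emph{message}, by repeatedly appending samples from $q$.  The message will determine a \emph{baseline} $h\in[0,B]^K$ and an \emph{envelope} $u\in[0,B]^K$.  The goal is that some action lies approximately below $h+u$ in every coordinate, while $\ip{h+u}q$ is close to $f(q)$.  Fresh samples are always independent of everything else given $q$.

\subsection{The baseline}

\begin{lemma}\label{lem:baseline}
There is a message consisting of at most $n$ outcomes and at most $n$ integers in $\{0,\ldots,n\}$, which determines $h\in[0,B]^K$ with
\[
 \E\ip{(a^q-h)_+}q\leq3\eps,\qquad\E\ip hq\leq\E f(q)+5\eps.
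\]
\end{lemma}

\begin{proof}
Round each coordinate of $a^q$ up to a multiple of $\eps$, and call the result $\tilde a$.  Draw $Y_1,\ldots,Y_n$ from $q$, and let $X_i=\tilde a_{Y_i}$.  Then $\E X_i\leq\E f(q)+2\eps$.  Let $M_i$ be a conditional median of $X_i$ given $(Y_{1:n},X_{1:i-1})$.  Set $\xi_i=1$ if $X_i<M_i$ and $\xi_i=0$ if $X_i>M_i$.  Break ties with fresh randomness so that $\xi_i$ is conditionally a fair bit.  Then $\xi_1,\ldots,\xi_n$ are independent fair bits, and they are independent of $Y_{1:n}$.

The vector $S=\sum_i\xi_ie_{Y_i}$ thus has the law of a random half of an i.i.d.\ sample from $q$.  Lemma~\ref{lem:scales} gives $\E\Phi(S)\geq\frac n2\E f(q)-14L_n$.  On the other hand, $\Phi(S)\leq\sum_i\xi_iX_i$, and
\[
 \E[(1-2\xi_i)X_i]=\E[(1-2\xi_i)(X_i-M_i)]=\E|X_i-M_i|.
\]
It follows that $\sum_i\E|X_i-M_i|\leq2n\eps+28L_n\leq3n\eps$.  Fix $i$ with $\E|X_i-M_i|\leq3\eps$, and take $W=((Y_j)_{j\neq i},X_{1:i-1}/\eps)$.  Let $h_y$ be the value of $M_i$ when $Y_i=y$, or $0$ if that event has conditional probability zero.  Given $(W,q)$, the outcome $Y_i$ has law $q$.  So $\E\sum_yq_y|\tilde a_y-h_y|\leq3\eps$, which implies both claims.
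\end{proof}

\subsection{Shrinking the envelope}

The baseline stays fixed from now on.  It controls $a^q$ only on average under $q$.  To obtain control on all outcomes, define
\[
 \Gamma_u(x)=\min_{a\in\cA}\Bigl\{\ip{(a-h)_+}x+n\max_y(a_y-h_y-u_y)_+\Bigr\}.
\]
This quantity is nonincreasing in $u$.  It inherits the Jensen bound, even for an envelope that depends on the sample.

\begin{lemma}\label{lem:inherit}
Fix $h$.  Let $|x|\leq3n$ and $N\sim\Poi(x)$, and let $u(N)\in[0,B]^K$.  Then
\[
 \Gamma_{\E u(N)}(x)\leq\E\Gamma_{u(N)}(N)+J.
\]
\end{lemma}

\begin{proof}
The minimax theorem gives
\[
 \Gamma_u(x)=\max\bigl\{\Phi(\xi+\xi')-\ip h{\xi+\xi'}-\ip u{\xi'}:\ 0\leq\xi\leq x,\ \xi'\geq0,\ |\xi'|\leq n\bigr\}.
\]
Take a maximizer $(\xi,\xi')$ for the envelope $\E u(N)$.  Thin $N$ to obtain $N'\leq N$ with $N'\sim\Poi(\xi)$.  The pair $(N',\xi')$ is feasible in the formula for $\Gamma_{u(N)}(N)$.  Take expectations and apply \eqref{eq:jensen}.
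\end{proof}

We measure a message by the slack and the cost of its envelope,
\[
 U=\E\ip uq,\qquad E=\frac1n\E\Gamma_u(nq).
\]

\begin{lemma}[Halving]\label{lem:halve}
Suppose $U\geq48\eps$ and $E\leq4\eps$.  One can append $O(\log(Kn))$ lists of outcomes to $W$, of total expected length $O(n\log(Kn))$, and choose a new envelope with slack at most $U/2$ and cost at most $E+4J/n$.
\end{lemma}

\begin{proof}
Let $\delta=1/12$ and $\eta=J/(n\delta U)$.  Then $E\leq\delta U$ and $\eta\leq1$.

\emph{Step 1: make the posterior stable.}
Let $\mu^{(i)}$ be the conditional mean of $q$ given $W$ and $i$ fresh samples, each with law $\Poi(2nq)$.  Put $H_i=\E\sum_yu_y\mu_y^{(i)}\log(1/\mu_y^{(i)})\geq0$.  Jensen's inequality gives $H_0\leq U\log(KB/U)\leq U\log(Kn)$.  The $\mu^{(i)}$ form a martingale, and $t\log(t/s)-t+s\geq(\sqrt t-\sqrt s)^2$.  Together with Cauchy--Schwarz, this gives
\[
 H_i-H_{i+1}\geq\E\sum_yu_y\Bigl(\sqrt{\mu_y^{(i+1)}}-\sqrt{\mu_y^{(i)}}\Bigr)^2
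 \geq\frac1{4U}\Bigl(\E\sum_yu_y|\mu_y^{(i+1)}-\mu_y^{(i)}|\Bigr)^2.
\]
So the last expectation is at most $\delta U$ for some $i\leq4\delta^{-2}\log(Kn)$.  Append those $i$ samples to $W$, which changes neither $U$ nor $E$.  Write $\mu=\E[q\mid W]$ for the enlarged message.  Let $\mu^{+k}$ be the posterior mean after $k$ further outcomes from $q$, and let $D(k)=\E\sum_yu_y|\mu^{+k}_y-\mu_y|$.  The function $D$ is nondecreasing by Jensen's inequality, and we have arranged that
\begin{equation}
 \E D(P)\leq\delta U\qquad\text{for }P\sim\Poi(2n).          \label{eq:stable}
\end{equation}

\emph{Step 2: find an action that also does well under $\mu$.}
Let $N\sim\Poi(nq)$ be fresh, and let $M\sim\Poi(\eta n)$ be independent.  Given $W$, draw $Y_1,\ldots,Y_M$ from $\mu$ independently of $(q,N)$, and let $N'$ be their count vector.  Given $(W,q)$, the sum $N+N'$ has law $\Poi(nq+\eta n\mu)$.

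We couple the $Y_j$ with outcomes $Z_j$ that are distributed like further draws from $q$.  Given $Z_{1:j-1}$, let $\mu_j$ be the posterior mean computed from $W$, $N$, and $Z_{1:j-1}$, as if these were all samples from $q$.  Draw $Z_j\sim\mu_j$, maximally coupled with $Y_j\sim\mu$.  The conditional probability of $\{Y_j=y\neq Z_j\}$ is the $y$th coordinate of $(\mu-\mu_j)_+$.  At the end, draw $q'$ from the posterior computed from $(W,N,Z_{1:M})$.  By construction, $(W,q')$ has the law of $(W,q)$, and $N$ and $Z_{1:M}$ are distributed as fresh Poisson samples from $q'$.  By \eqref{eq:mecke} and \eqref{eq:stable},
\begin{equation}
 \E\sum_{j\leq M}u_{Y_j}\mathbf 1\{Y_j\neq Z_j\}
 \leq\E\sum_{j\leq M}D(|N|+j-1)
 \leq\eta n\,\E D(|N|+M)\leq\eta n\delta U.                  \label{eq:mismatch}
\end{equation}
Let $a$ attain $\Gamma_u(nq')$.  Write $b=(a-h)_+$ and $\zeta=\max_y(b_y-u_y)_+$.  Since $b_y\leq u_y+\zeta$ for every $y$,
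\[
 \Gamma_u(N+N')\leq\ip bN+n\zeta+\sum_{j\leq M}\bigl(b_{Z_j}+\zeta+u_{Y_j}\mathbf 1\{Y_j\neq Z_j\}\bigr).
\]
Take expectations, and use \eqref{eq:mismatch} and Lemma~\ref{lem:inherit}, to obtain
\[
 \tfrac1n\E\Gamma_u(nq+\eta n\mu)\leq E+\eta(E+\delta U)+J/n\leq E+3J/n.
\]
Now let $a'=a'(W,q)$ attain $\Gamma_u(nq+\eta n\mu)$, and define $b'$ and $\zeta'$ from it in the same way.  The left side above equals $E'+\eta\E\ip{b'}\mu$, where $E'=\E[\ip{b'}q+\zeta']$.  The definition of $E$ as a minimum gives $E'\geq E$.  Hence
\begin{equation}
 E'\leq E+3J/n,\qquad\E\ip{b'}\mu\leq\frac{3J}{n\eta}=3\delta U.   \label{eq:step2}
\end{equation}

\emph{Step 3: average this action into an envelope.}
For a fresh $N\sim\Poi(nq)$, define
\[
 \bar a(N)=\E[a'\mid W,N],\qquad
 \bar u(N)=\E[\min\{b',u\}\mid W,N],\qquad
 \tilde u=\E[\bar u(N)\mid W,q].
\]
Every coordinate of $a'-h-\min\{b',u\}$ is at most $\zeta'$.  Using the action $\bar a(N)$ and convexity, we get
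\[
 \Gamma_{\bar u(N)}(N)\leq\E[\ip{b'}N+n\zeta'\mid W,N].
\]
Lemma~\ref{lem:inherit}, applied given $(W,q)$, now shows that $\frac1n\E\Gamma_{\tilde u}(nq)\leq E'+J/n\leq E+4J/n$.  Since $0\leq\bar u(N)\leq u$, equations \eqref{eq:stable} and \eqref{eq:step2} also give
\[
 \E\ip{\tilde u}q=\E\ip{\bar u(N)}{\E[q\mid W,N]}
 \leq\E\ip{\bar u(N)}\mu+\E D(|N|)\leq4\delta U.
\]

\emph{Step 4: describe the envelope.}
The vector $\tilde u$ depends on $q$, so it must be encoded in the message.  Draw $r=\lceil72\log(4K)\rceil$ fresh copies $N_1,\ldots,N_r$ of $N$, and let $\hat u=r^{-1}\sum_i\bar u(N_i)$.  Given $(W,q)$, Hoeffding's inequality shows that $|\hat u_y-\tilde u_y|\leq\delta u_y$ holds for all $y$ with probability at least $1/2$.  Append the copies to $W$, drawing them conditionally on this event.  Their expected total length is at most $2rn$.  The new envelope $\min\{u,\hat u+\delta u\}$ is a function of the new message, and it lies between $\tilde u$ and $\tilde u+2\delta u$.  Its cost is at most $E+4J/n$, and its slack is at most $6\delta U=U/2$.
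\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Start with Lemma~\ref{lem:baseline} and the constant envelope $B$.  Then $U=n\eps$ and $E\leq3\eps$.  Apply Lemma~\ref{lem:halve} until $U\leq48\eps$.  This takes at most $\log_2n$ steps, so the cost never exceeds $3\eps+4(J/n)\log_2n\leq4\eps$.

For the final message, let $a$ attain $\Gamma_u(nq)$ and let $\zeta=\max_y(a_y-h_y-u_y)_+$.  Every coordinate of the action $\E[a\mid W]$ is at most $h_y+u_y+\E[\zeta\mid W]$.  With $\mu=\E[q\mid W]$, it follows that
\[
 \E f(\mu)\leq\E\ip hq+U+E\leq\E f(q)+57\eps.
\]
So the action $a^\mu$ of Lemma~\ref{lem:range}, which depends only on $W$, satisfies $\E g(a^\mu,q)\leq58\eps$.

Including separators, $W$ is a string over $K+n+2$ symbols with expected length $O(n\log^2(Kn))$.  By Markov's inequality, with probability at least $1/2$ its length is at most four times its mean and $g(a^\mu,q)\leq232\eps$.  Thus, for any finitely supported law of $q$, some set of $\exp(Cn\log^3(Kn))$ actions in $[0,B]^K$ contains a $232\eps$-optimal action for $q$ with probability at least $1/2$.

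Let $Q$ be the set of distributions with coordinates in $(Kn)^{-1}\mathbb Z$, so that $|Q|\leq(Kn+1)^K$.  Apply the last statement repeatedly to the uniform law on the part of $Q$ not yet covered.  After $1+\log_2|Q|$ rounds all of $Q$ is covered, and the union $\cE$ has the required size.  Any $p\in\DeltaK$ is within $\ell_1$ distance $1/n$ of some $q\in Q$.  If $a\in\cE$ covers $q$, then
\[
 \ip ap\leq f(q)+233\eps\leq\ip{a^p}q+233\eps\leq f(p)+235\eps.\qedhere
\]
\end{proof}

\section{Worst-case analysis}\label{sec:worst}

It remains to compete with the best action in $\cE$ at a cost proportional to $B\log|\cE|$.

\begin{lemma}[Approximate mixability]\label{lem:mix}
Let $\lambda=6B$.  For every finitely supported distribution $\pi$ on $\cA\cap[0,B]^K$, some $\hat a\in\cA$ satisfies
\[
 \hat a_y\leq-\lambda\log\E_{a\sim\pi}e^{-a_y/\lambda}+3\eps\qquad\text{for all }y.
\]
\end{lemma}

\begin{proof}
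Fix $p\in\DeltaK$ and $a\in\cA\cap[0,B]^K$.  Put $w=a-a^p$, $\sigma^2=\sum_yp_yw_y^2$, and $\gamma=g(a,p)+g(a^p,p)$.  Then $0\leq\gamma\leq\ip wp+2\eps$.  Suppose $\sigma^2\geq B\eps$, so that $k=B^2/\sigma^2\leq n$.  Lemma~\ref{lem:two} with $x=kp$ and $v_y=x_y|w_y|/B$ gives $B\leq6J+3k\gamma$.  Since $B\geq12J$, we get $\sigma^2\leq6B\gamma$.  In every case, therefore, $\sigma^2\leq\lambda(\ip wp+3\eps)$.

The inequality $e^{-t}\leq1-t+t^2$ for $|t|\leq1$ now gives $\sum_yp_ye^{-w_y/\lambda}\leq1+3\eps/\lambda$.  Averaging over $a\sim\pi$ and using concavity of the logarithm,
\[
 \sum_yp_y\bigl(a^p_y+\lambda\log\E_{a\sim\pi}e^{-a_y/\lambda}\bigr)\leq3\eps.
\]
This holds for every $p$, and the minimax theorem provides $\hat a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every action is coordinatewise within $\eps$ of a finite mixture of vectors $\ell(p,\cdot)$.  So Lemma~\ref{lem:mix} shows that Algorithm~\ref{alg:main} is well defined.  The logarithmic terms in its guarantee telescope, which gives
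\[
 \E\sum_{t=1}^T\ell(P_t,y_t)\leq T\min_{a\in\cE}\ip a{q_T}+\lambda\log|\cE|+4\eps T.
\]
By Theorem~\ref{thm:cover}, $\Reg(T)\leq6B\log|\cE|+239\eps T$.  This is the first claim.  For the second, take $n=\lceil T/m\rceil$.  Then $n\leq T$, $T/n\leq m$, and $\min\{K,n\}\leq2m$.
\end{proof}

The law of $P_t$ depends only on past outcomes, and the displayed inequality holds along every outcome sequence.  With fresh randomness in each round, the expected bound therefore also holds against an adversary who reacts to earlier forecasts.

\section{A matching lower bound}\label{sec:lower}

The hard loss is an insurance problem with $R$ contracts.  Holding a contract earns many small fees and risks a rare large claim.  The adversary runs the contracts one after another.  The best action in hindsight holds exactly those without a claim, and so gains a constant per contract.

An i.i.d.\ source could gain as much by running all contracts at once, and we must prevent this.  While contract $r$ runs, holding earlier contracts incurs a surcharge.  The surcharge is offset only if the holdings match a codeword broadcast through other outcomes.  The adversary can broadcast the past claims.  An i.i.d.\ source has to fix its broadcast before any claim occurs.

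\subsection{The loss}

Assume that $m$ exceeds a large universal constant.  The remaining case is treated at the end.  Let $R=2^D$ be the largest power of two with $10DR\leq m$, so that $R\geq m/(20\log_2m)$.  Put
\[
 s=\lceil T/m\rceil,\qquad A=e^{\sqrt{\log m\log\log m}},\qquad Z=1+AD,\qquad\omega=\frac{10AD}s.
\]
Then $s\geq m$ and $Rs\leq T$.

Identify the nodes of a complete binary tree of depth $D$ with the dyadic intervals of $[R]$.  A \emph{block} is a node $I$ that is a left child, and $I^+$ is its right sibling.  Let $\cI(r)$ be the set of blocks with $r\in I^+$.  It has at most $D$ members, all contained in $[r-1]$.  For each block, fix a code $\phi_I:\{0,1\}^I\to\{0,1\}^{8|I|}$ of relative distance at least $1/4$.  A greedy choice works, because a Hamming ball of relative radius $1/4$ has measure at most $e^{-|I|}$.  A \emph{midpoint} is the average of two distinct codewords.

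A \emph{plan} consists of holdings $\sigma\in\{0,1\}^R$ and, for each block, a word $\xi_I$ and a flag $\beta_I$ of one of two forms:
\begin{itemize}
\item $\xi_I$ is a midpoint, and $\beta_I=\mathbf 1\{\sigma_I\neq0\}$;
\item $\xi_I=\phi_I(\theta)$ for some $\theta$ with $\sigma_I\in\{0,\theta\}$, and $\beta_I=1$.
\end{itemize}
There is a \emph{claim} outcome and a \emph{fee} outcome for each $r\in[R]$.  There is also a \emph{symbol} outcome $(I,j,b)$ for each block $I$, position $j\leq8|I|$, and bit $b$.  This makes $K_0=2R+8DR<m$ outcomes.  The other $K-K_0\geq1$ outcomes are idle and always cost zero.  A plan defines a vector $z\in[0,1]^{K_0}$ by
\[
 z_{\mathrm{claim}\,r}=\sigma_r,\qquad
 z_{\mathrm{fee}\,r}=\frac1Z\Bigl(1-\sigma_r+A\sum_{I\in\cI(r)}\beta_I\Bigr),\qquad
 z_{(I,j,b)}=|\xi_{I,j}-b|.
\]
Let $\cZ$ be the convex hull of these vectors.  A point $z\in\cZ$ loses $(1+z_y)^2$ on a claim $y$ and $\omega(1+z_y)^2$ on a fee or symbol $y$.  This compact set of loss vectors defines a bounded proper loss.  We do not normalize it in this section.

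\subsection{Its adversarial regret}

\begin{lemma}\label{lem:adversary}
This loss has $V_T\geq R/4$.
\end{lemma}

\begin{proof}
Use $R$ phases of $s$ rounds, followed by idle outcomes.  Let $\theta_r=1$ if phase $r$ contains no claim, and $\theta_r=0$ otherwise.  In phase $r$, draw outcomes independently from $x/s$, where
\[
 x_{\mathrm{claim}\,r}=\frac12,\qquad x_{\mathrm{fee}\,r}=\frac Z{4\omega},\qquad
 x_{(I,j,\phi_I(\theta_I)_j)}=\frac{4A}{8|I|\,\omega}\quad(I\in\cI(r),\ j\leq8|I|).
\]
These masses depend only on earlier phases, and their sum is at most $1/2+0.45s$.  The remaining mass goes to an idle outcome.

Write $k=|\cI(r)|$ and $t_0=1+Ak$.  The function $\chi(t)=\frac Z4(1+t/Z)^2$ has derivative in $[1/2,1]$ on $[0,Z]$.  Consider a mixture of plans with $v=\E\sigma_r$ and $d=\sum_{I\in\cI(r)}\E(1-\beta_I)$.  If $\beta_I=0$, then $\xi_I$ is a midpoint, so its average coordinate distance from $\phi_I(\theta_I)$ is at least $1/8$.  The loss of the mixture at $x$ is therefore at least
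\[
 \tfrac12(1+v)^2+\chi(t_0-v-Ad)+4Ak+Ad\ \geq\ \tfrac12+\chi(t_0)+4Ak.
\]
Every forecaster has at least this expected loss in phase $r$.

Compare it with the plan $\sigma=\theta$, $\xi_I=\phi_I(\theta_I)$, $\beta_I=1$.  This plan pays $1$ for each claim that occurs and $\omega$ for each symbol that occurs.  These contribute $1/2+4Ak$ in expectation.  It pays $\chi(t_0-\theta_r)/x_{\mathrm{fee}\,r}$ for each fee.  If $F$ is the number of fees in the phase, then
\[
 \E[F\theta_r]=x_{\mathrm{fee}\,r}\Bigl(1-\frac1{2s}\Bigr)^{s-1}\geq\frac{x_{\mathrm{fee}\,r}}2.
\]
So the fees contribute at most $\chi(t_0)-1/4$.  Summing over the phases gives expected regret at least $R/4$.
\end{proof}

\subsection{Its i.i.d.\ regret}

We need a dimension bound for squared losses, proved in Appendix~\ref{app:leverage}.

\begin{lemma}\label{lem:leverage}
Let $\cZ'\subset[0,1]^{K_0}$ be nonempty, compact, and convex, and let $G$ be continuous and convex on it.  Let $S$ be a set of coordinates, and suppose the restrictions $z_S$, $z\in\cZ'$, lie in a subspace of dimension $d$.  Write $H_x(z)=\sum_{y\in S}x_y(1+z_y)^2$.  For $N\sim\Poi(x)$,
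\[
 \E\min_{\cZ'}(G+H_N)\geq\min_{\cZ'}(G+H_x)-16d.
\]
\end{lemma}

The next lemma says that a fixed broadcast confines the useful holdings to a small subspace.

\begin{lemma}\label{lem:freeze}
Let $w_1,\ldots,w_R>0$ satisfy $\sum_rw_r\leq m^4\min_rw_r$, and let $g_I$ be affine functions.  Give each plan the price
\[
 \sum_rw_r\Bigl(1-\sigma_r+A\sum_{I\in\cI(r)}\beta_I\Bigr)+\sum_Ig_I(\xi_I).
\]
There is a subspace $\mathcal V\subset\R^R$ of dimension at most $A^C$ with the following property.  For every plan with holdings $\sigma$, some plan of no greater price has holdings $\sigma'\leq\sigma$ with $\sigma'\in\mathcal V$.
\end{lemma}

\begin{proof}
Write $w(I)=\sum_{r\in I}w_r$.  Fix a block $I$.  Let $\theta_I^*$ minimize $g_I\circ\phi_I$, and let $g_1\leq g_2$ be the two smallest values of this function, counted with multiplicity.  The best midpoint has value $\bar g=(g_1+g_2)/2$.  The flag $\beta_I$ has coefficient $P=Aw(I^+)$.  For given holdings, the cheapest choice of $(\xi_I,\beta_I)$ therefore costs
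\[
 c_I(\sigma_I)=
 \begin{cases}
  \min\{\bar g,\ P+g_1\},&\sigma_I=0,\\
  P+g_1,&\sigma_I=\theta_I^*\neq0,\\
  P+\bar g,&\text{otherwise.}
 \end{cases}
\]
Call $I$ \emph{irregular} in the last case.  The first value is the smallest, the last is the largest, and they differ by at least $P$.  The cheapest plan with holdings $\sigma$ has price $\sum_rw_r(1-\sigma_r)+\sum_Ic_I(\sigma_I)$.

Call $I$ \emph{protected} if $w(I)\leq Aw(I^+)$.  Suppose that $I$ is protected and that every block containing $I$, including $I$ itself, is irregular.  Set $\sigma_I$ to zero.  Blocks containing $I$ already had their largest cost, and blocks inside $I$ now have their smallest.  The cost of $I$ falls by at least $Aw(I^+)$, and the first sum rises by at most $w(I)$.  So the price does not increase.  Each such move shrinks the support of $\sigma$.  Repeat until none is available, and call the result $\sigma'$.

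Define \emph{open} nodes as follows.  The root is open.  The right child of an open node is open, and its left child is open if it is unprotected.  Let $\mathcal V$ be spanned by the vectors $\theta_I^*$, extended by zero, for left children $I$ of open nodes, together with the basis vectors of the open leaves.  To see that $\sigma'\in\mathcal V$, descend from the root and stop at each leaf or regular block.  An irregular block met in this descent lies only in irregular blocks, so it is unprotected and hence open.  The descent thus partitions $[R]$ into open leaves and regular left children of open nodes.  On each of the latter, $\sigma'$ equals $0$ or $\theta_I^*$.

It remains to count open nodes.  A path to an open leaf has a choice only at nodes whose left child is unprotected.  Going right at such a node divides the weight by more than $A$.  This happens at most $j=4\log m/\log A$ times, and the depths at which it happens determine the leaf.  So there are at most $(D+1)^j$ open leaves.  Every open node lies on a path to one, and $\dim\mathcal V\leq(D+1)^{j+1}\leq A^C$.
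\end{proof}

\begin{lemma}\label{lem:iid}
This loss has $L_k\leq A^C\min\{1,k/s\}$ for all $k\leq T$.
\end{lemma}

\begin{proof}
On every outcome, a plan with $\sigma=0$ loses at most $3\omega$ more than the best action for that outcome.  Hence $L_k\leq3\omega k=30ADk/s$.

For the bound $A^C$, let $|x|\leq T$ and $N\sim\Poi(x)$.  We may ignore idle outcomes.  Let $S$ be the set of claims, and let $\tilde N$ agree with $N$ on $S$ and with $x$ elsewhere.  Condition on $N_S$ and apply Lemma~\ref{lem:leverage} to the fees and symbols.  This gives
\[
 \E\Phi(N)\geq\E\Phi(\tilde N)-16\omega K_0\geq\E\Phi(\tilde N)-160AD.
\]
Let $z^*\in\cZ$ be optimal at $x$, and let $G$ be the affine tangent at $z^*$ of $z\mapsto\omega\sum_{y\notin S}x_y(1+z_y)^2$.  Convexity gives $\Phi(\tilde N)\geq\min_\cZ(G+H_N)$.  First-order optimality of $z^*$ gives $\Phi(x)=\min_\cZ(G+H_x)$.

Put $G'=G+R^{-1}\sum_rz_{\mathrm{fee}\,r}$, so that $G\leq G'\leq G+1$.  Up to an additive constant, $G'$ is a price as in Lemma~\ref{lem:freeze}, with $\min_rw_r\geq1/(RZ)$ and $\sum_rw_r\leq(4\omega T+1)/Z$.  The ratio of these bounds is at most $m^4$.  Let $\cZ'=\{z\in\cZ:z_S\in\mathcal V\}$.  Since $H_N$ is nondecreasing in $z_S$, applying Lemma~\ref{lem:freeze} to each plan in a mixture shows that $G'+H_N$ has the same minimum on $\cZ$ and $\cZ'$.  The set $\cZ'$ does not depend on $N$.  By Lemma~\ref{lem:leverage},
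\[
 \E\Phi(\tilde N)\geq\E\min_{\cZ'}(G'+H_N)-1\geq\Phi(x)-16\dim\mathcal V-1.
\]
Thus $\Phi(x)-\E\Phi(N)\leq A^C$.

Finally, take $x=kp/2$ and $M=|N|$.  By Lemma~\ref{lem:scales}, this Poisson gap is at least $(f(p)-\E f(\hat p_k))\,\E[M\mathbf 1\{M\leq k\}]$.  The last expectation equals $\frac k2\Pr(M\leq k-1)\geq k/4$.  So $L_k\leq4A^C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For large $m$, multiply the loss by $\psi(s)A^{-C}$, with $C$ from Lemma~\ref{lem:iid}.  Then $L_k\leq\psi(s)\min\{1,k/s\}\leq\psi(k)$ for $k\leq T$.  Lemma~\ref{lem:adversary} gives $V_T\geq R\psi(s)A^{-C}/4$, as required.

For bounded $m$, use two actions with losses $(2,0)$ and $(0,1/T)$ on the first two outcomes and zero elsewhere.  The second action is within $1/T$ of optimal on every outcome, so $L_k\leq k/T$.  Give the two outcomes probabilities $1/(2T)$ and $1-1/(2T)$.  The second action is then Bayes optimal.  With probability at least $1/2$ the first outcome never occurs, and the first action wins by $1$.  Hence $V_T\geq1/2$.  Multiplying the loss by $\psi(T)\geq\psi(\lceil T/m\rceil)$ completes the proof.
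\end{proof}

\section{Related work and interpretation}\label{sec:related}

\paragraph{Minimax regret of proper losses.} \citet{abernethy2009stochastic} expressed minimax regret as a Jensen gap maximized over dependent processes, with the i.i.d.\ gap as a lower bound.  The closest work is \citet{frongillo2026every}, who proved \eqref{eq:prior} with a Laplace-smoothed version of the forecaster of \citet{dewasurendra2026dirichlet}.  Their analysis also compares Jensen gaps across sample sizes and uses them to control curvature along single coordinates.  Section~\ref{sec:curvature} is in that spirit, but treats all coordinates together.  Their theorem is stronger than ours in three respects: the algorithm is independent of the loss, unbounded losses are allowed, and it has fewer logarithmic factors.

\paragraph{Online and statistical learning.} For binary classification on a domain of $K/2$ points, Sauer's lemma and exponential weights put adversarial regret within $O(\sqrt{\log K})$ of i.i.d.\ regret.  Thresholds show that a dependence on $\log K$ is necessary \citep{littlestone1988learning}.  One might expect a polylogarithmic ratio for every loss.  Theorem~\ref{thm:lower} rules this out, and Theorem~\ref{thm:upper} gives the statement that replaces it.

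\paragraph{Borrowed tools.} The passage from a variance bound to approximate mixability follows \citet{vanerven2015fast}.  The new input is that $L_n$ supplies the variance bound.  Step~1 of Lemma~\ref{lem:halve} is a weighted pinning argument \citep{montanari2008estimating,raghavendra2012approximating}, and Step~2 uses the sequential coupling of \citet{marton1986simple}.  The idea of shrinking an envelope with short samples comes from the container method \citep{balogh2015independent,saxton2015hypergraph}.  Lemma~\ref{lem:leverage} is a Poisson version of the stability argument of \citet{koren2015fast}, and Lemma~\ref{lem:scales} uses the genealogy of repeated resampling \citep{kingman1982genealogy}.

\paragraph{Why the horizon is squared.} At scale $n$, each bit of information about the best action is worth about $L_n$ to the forecaster.  A good action takes about $\min\{K,n\}$ bits to describe.  The total cost $L_n\min\{K,n\}$ is negligible against $TL_n/n$ only once $T$ exceeds $n\min\{K,n\}$.  The insurance problem makes both estimates tight together.  Each phase of $n$ rounds creates one new bit, and it is long enough to carry a codeword for all earlier bits.

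\section{Limitations and conclusion}

The upper and lower bounds differ by logarithmic factors and by $\exp(O(\sqrt{\log m\log\log m}))$.  The hard loss depends on $K$ and $T$.  Algorithm~\ref{alg:main} uses a set of actions that may be exponentially large, and we make no claim of efficiency.  We treat bounded losses only, although the bound never enters the results.

Within these limits, we have determined what an upper bound on the Jensen gaps implies about minimax regret.  The factor $K$ in the known comparison is necessary, up to $K^{o(1)}$, when $T\geq K^2$ and the Jensen gaps do not grow.  In general, up to logarithms, an adversary can multiply the required horizon $n$ by $\min\{K,n\}$ and by no more.

\appendix

\section{Proof of Lemma~\ref{lem:scales}}\label{app:scales}

Let $Y_1,\ldots,Y_k$ be independent draws from $p$, and let $\pi\in\Delta_k$ be fixed.  Averaging over permutations of the weights and using concavity gives
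\begin{equation}
 \E f\Bigl(\sum_{i\leq k}\pi_ie_{Y_i}\Bigr)\leq\E f(\hat p_k).      \label{eq:weights}
\end{equation}
Uniform weights on $k-1$ indices prove the first claim.

For the second, let generation $1$ be $n$ draws from $p$.  Form each later generation by drawing $n$ times with replacement from the previous one.  Let $p^{(j)}$ be the empirical distribution of generation $j$.  Applying \eqref{eq:L} once per generation gives $f(p)-\E f(p^{(j)})\leq jL_n/n$.

Let $A_j$ be the number of members of generation $1$ with a descendant in generation $j$.  Tracing ancestry backward, each step replaces $a\leq n$ individuals by their distinct parents.  The expected number of these is
\[
 n\bigl(1-(1-1/n)^a\bigr)\leq a-\frac{a(a-1)}{3n}.
\]
Thus $d_j=\E A_j-1$ satisfies $d_1\leq n$ and $d_{j+1}\leq d_j-d_j^2/(3n)$, which gives $d_j\leq3n/j$.  For $j=\lceil6n/k\rceil\leq7n/k$, Markov's inequality gives $\Pr(A_j\leq k)\geq1/2$.

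The genealogy is independent of the labels.  Given the genealogy, $p^{(j)}$ is a weighted average of $A_j$ independent draws from $p$.  Its Jensen gap is always nonnegative, and by \eqref{eq:weights} it is at least $f(p)-\E f(\hat p_k)$ when $A_j\leq k$.  Hence $\frac12(f(p)-\E f(\hat p_k))\leq7L_n/k$.  Taking the supremum over $p$ gives $L_k\leq14L_n$.\qed

\section{Proof of Lemma~\ref{lem:leverage}}\label{app:leverage}

For each count vector $N$, fix a minimizer $z^N$ of $G+H_N$ on $\cZ'$.  For $y\in S$ with $N_y>0$, put
\[
 \Delta_y=(1+z_y^{N-e_y})^2-(1+z_y^N)^2,
\]
and put $\Delta_y=0$ otherwise.  By \eqref{eq:mecke},
\[
 \min_{\cZ'}(G+H_x)\leq\E(G+H_x)(z^N)=\E\min_{\cZ'}(G+H_N)+\E\sum_{y\in S}N_y\Delta_y.
\]
Fix $N$ and $y$ with $N_y>0$.  Let $v=z^{N-e_y}-z^N$ and $\|v\|_N^2=\sum_{i\in S}N_iv_i^2$.  Optimality of the two minimizers gives
\[
 \|v\|_N^2\leq(G+H_N)(z^{N-e_y})-(G+H_N)(z^N)\leq\Delta_y\leq4|v_y|.
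\]
Let $\tau_y$ be the least constant such that $v_y^2\leq\tau_y\|v\|_N^2$ for all $v$ in the given subspace.  Then $\Delta_y^2\leq16\tau_y\Delta_y$, so $\Delta_y\leq16\tau_y$.  The numbers $N_y\tau_y$ are the diagonal entries of the orthogonal projection onto the image of that subspace under $v\mapsto(\sqrt{N_i}\,v_i)_{i\in S}$.  They sum to at most $d$, which proves the lemma.\qed

\end{document}
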